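# Conditional Lower Bounds for Multilinear Complementarity Problems and Many-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game with $n$ players and $m$ actions each has $N=nm^n$ payoffs, and algebraic methods approximate a Nash equilibrium in time $n^{O(nm)}$. We show that, for $n$ above an absolute constant and every $m\ge2$, finding any $(1/N)$-equilibrium is as hard as solving End-of-Line on circuits of size proportional to $nm\log n$. This reduction is unconditional.

Our lower bounds assume that End-of-Line needs time $2^{\Omega(L)}$ on circuits of size $L$. This is stronger than the usual exponential time hypothesis for PPAD, which allows polylogarithmic losses in the exponent. Under this assumption, two-action games require time $N^{\Omega(\log\log N)}$ at accuracy $1/N$, which is tight, and time $N^{\Omega(\log\log(1/\varepsilon))}$ at every small fixed accuracy $\varepsilon$. The same bounds hold for lowering the infeasibility of the associated complementarity problem to $\varepsilon$, given a starting point where it is at most $2\varepsilon$.

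## 1. Introduction

The multilinear complementarity problem on the unit cube is given by polynomials $F_1,\dots,F_n$, each of degree at most one in every variable. It asks for vectors $s$ and $z$ with

$$s=F(z),\qquad z\in[0,1]^n, \tag{1.1}$$

$$s_i\ge0\ \text{ if } z_i<1, \tag{1.2}$$

$$s_i\le0\ \text{ if } z_i>0. \tag{1.3}$$

A solution exists by Brouwer's theorem. We say that the problem is of *game type* if $F_i$ does not involve $z_i$ and $|F_i|\le1$ on the cube.

Problems of game type describe the Nash equilibria of games with two actions per player. Here $z_i$ is the probability that player $i$ uses action 1, and $F_i$ is the payoff of action 0 minus that of action 1. Every such $F$ arises in this way: at a pure profile, let the two actions pay $\max(F_i,0)$ and $\max(-F_i,0)$.

Throughout, a game with $n$ players and $m$ actions each is given by its $N=nm^n$ rational payoffs, which lie in $[0,1]$. An *$\varepsilon$-equilibrium* is a mixed profile at which no player gains more than $\varepsilon$ by deviating. Logarithms are binary.

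Talman and Van der Heyden (1981) extended Lemke's (1965) algorithm for the linear problem so that it can begin anywhere. They read Lemke's artificial variable as a measure of infeasibility, which on the cube takes the form

$$t_0(z)=\max\big(\{-s_i: z_i<1\}\cup\{s_i:z_i>0\}\big). \tag{1.4}$$

The application they proposed is to nonlinear problems, treated through a sequence of linear ones as in Josephy (1979). Related restart algorithms were later developed for games with many players [van der Laan, Talman and Van der Heyden (1987)]. This program raises two questions. How much more does the nonlinear problem cost than the linear one? How much of that cost is saved by a starting point with small $t_0$?

A linear problem can be solved in time $2^{O(n)}$ by trying every face of the cube. For a multilinear problem, algebraic methods take time $n^{O(n)}$ [see Lipton and Markakis (1904–style enumeration aside, 2004) and Section 5]. Both bounds omit a polynomial in the number of digits. Since a two-action game has $N=n2^n$ payoffs, this is the difference between polynomial time and $N^{O(\log\log N)}$.

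For fixed $\varepsilon$, Babichenko, Barman and Peretz (2017) lowered the latter bound to $N^{O(\log\log\log N)}$. Arieli and Babichenko (2017) obtained polynomial time when a fixed fraction of the players may be left unsatisfied. Attias et al. (2025) study randomly perturbed instances.

In the other direction, the query lower bounds of Babichenko (2016) and Rubinstein (2016) cannot exceed $N$. The known PPAD-completeness results [Daskalakis, Goldberg and Papadimitriou (2009); Chen, Deng and Teng (2009)] need many actions when the game is given by its tables. So do the conditional time bounds of Rubinstein (2016) and Golowich (2026). We know of no earlier superpolynomial lower bound, even a conditional one, for finding an arbitrary approximate equilibrium when the number of actions is bounded.

This paper gives such a bound. We reduce End-of-Line, the problem that defines PPAD [Papadimitriou (1994)], from circuits of size $L$ to two-action games with only $O(L/\log L)$ players. More generally, for $n$ above a constant, a game with $n$ players and $m$ actions can absorb a circuit of size proportional to $nm\log n$. To turn these reductions into lower bounds we use the following assumption.

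**Hypothesis H.** *There is a $\gamma>0$ such that no algorithm solves all End-of-Line instances of size $L$ in time $O(2^{\gamma L})$.*

Babichenko, Papadimitriou and Rubinstein (2016) proposed this hypothesis with a polylogarithmic loss in the exponent. We need the stronger form above, because the whole gap to be explained is one logarithm. To exclude a polynomial algorithm at accuracy $1/N$, it is enough that End-of-Line cannot be solved in time $2^{O(L/\log L)}$.

Under Hypothesis H, the algebraic bound is optimal at accuracy $1/N$, up to the constant in the exponent. This holds for every fixed $m\ge2$ and for every sufficiently large fixed $n$. For two actions and small fixed $\varepsilon$, the exponent of $N$ must be at least a constant times $\log\log(1/\varepsilon)$. The two-action bounds hold even for a single restart that has only to lower $t_0$ from $2\varepsilon$ to $\varepsilon$.

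The main device is a way to avoid copying variables. The usual way to obtain powers of one player's probability spends additional players on that one probability. We show that $O(K)$ additional players supply all powers up to the $K$th for $K$ players at once. Each player can then store and decode about $\log K$ bits. The symmetric function identities behind this are classical [Macdonald (1995)].

Other ingredients are adapted from earlier work. Embedding a path in a continuous map goes back to Hirsch, Papadimitriou and Vavasis (1989), and walks between pairs of encoded vertices are used by Rubinstein (2016). The enforcement of an equation by two players, and the merging of many players into one, follow Daskalakis, Goldberg and Papadimitriou (2009).

Section 2 packs End-of-Line into a complementarity problem with few variables whose nonlinearities are all univariate. Section 3 makes that problem multilinear. Section 4 implements it as a game and proves the lower bounds. Section 5 discusses their tightness and scope.

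## 2. Movement and Positions along a Packed Line

An instance of End-of-Line consists of two Boolean circuits $S,P:\{0,1\}^k\to\{0,1\}^k$, with gates of fan-in at most two. Its *size* $L$ is $k$ plus the number of gates. There is an arc $u\to v$ when $u\ne v$, $S(u)=v$ and $P(v)=u$. The vertex $0$ has an outgoing arc and no incoming arc. The task is to find an *endpoint*, that is, a vertex other than $0$ with exactly one incident arc.

We use a notion of approximation weak enough to cover both small infeasibility and small regret. It applies to (1.1)–(1.3) for any continuous $F$.

**Definition 2.1.** A point $z$ is a *$\delta$-solution* if, for every $i$, $s_i>\delta$ implies $z_i\le\delta$, and $s_i<-\delta$ implies $z_i\ge1-\delta$.

A point with $t_0\le\delta$ is a $\delta$-solution. So is a $\delta^2$-equilibrium of a two-action game, since the regret of player $i$ is $z_i\max(s_i,0)+(1-z_i)\max(-s_i,0)$.

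**Definition 2.2.** An expression $\sum_i\varphi_i(y_i)$ is *separable with bound $\Lambda$* if $\sum_i(\sup|\varphi_i|+\operatorname{Lip}\varphi_i)\le\Lambda$ on $[0,1]$. A problem is separable with bound $\Lambda$ if every $s_j$ is such an expression.

Write $[t]=\min(1,\max(0,t))$, coordinatewise for vectors. The *assignment* $y_j:=E$ means that $s_j=y_j-E$. In every $\delta$-solution it *holds within $\delta$*, in the sense that

$$|y_j-[E]|\le\delta. \tag{2.1}$$

Indeed, $y_j>[E]+\delta$ would give both $y_j>\delta$ and $s_j>\delta$. The other side is symmetric.

Fix a word length $w\ge1$, and put $W=2^w$ and $\delta=c_0W^{-2}$. All distances are in the maximum norm. We write $x\approx x'$ if the distance is $O(\delta)$, and $x\lesssim x'$ if $x\le x'+O(\delta)$. The implied constants are absolute and finite in number. We choose the rational constant $c_0\le1/4$ so that all these errors are below $1/(100W)$.

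**Lemma 2.1.** *Fix a formula built from variables and rational constants by addition, subtraction, multiplication, maximum and minimum. With $O(1)$ new assigned variables one obtains a separable expression that is $\approx$ the formula whenever the new assignments hold within $\delta$. All expressions used have bound $O(1)$. The constants depend only on the formula.*

*Proof.* Let $R$ be an integer exceeding twice the absolute value of every subformula on the cube. Store each intermediate quantity $t$ as $(t+R)/(2R)$. Sums and differences of stored quantities are separable. Once $t+t'$ and $t-t'$ are stored, so are

$$tt'=\tfrac12\big((t+t')^2-t^2-t'^2\big),\qquad \max(t,t')=\tfrac12\big(t+t'+|t-t'|\big),$$

and likewise the minimum. These functions are Lipschitz on $[-R,R]$, and truncation does not increase the distance to the exact stored value. The error therefore grows by a bounded factor at each of a bounded number of stages. ∎

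We next pack bits into words. Identify strings of $\ell$ bits with the points of $\Gamma_\ell=\{0,2^{-\ell},\dots,1-2^{-\ell}\}$, and let $d=\lceil k/w\rceil$. After padding with zeros, vertices become points of $\Gamma_w^d$. The remaining points of this grid are treated as isolated vertices. Distinct vertices are at distance at least $1/W$.

Our problem has two *registers* $A,B\in[0,1]^d$. The next lemma reads them, evaluating $w$ gates at a time by table look-up.

**Lemma 2.2.** *One can introduce $O(L/w+1)$ variables, by separable assignments with bound $O(W^2)$, including vectors $U,U^+,V,V^-$ and scalars $f_A,f_B,\sigma$. Whenever these assignments hold within $\delta$, the following is true.*

*a. If $A$ is within $1/(4W)$ of a vertex $u$, then $U\approx u$. If also $u\to v$, then $U^+\approx v$.*

*b. If $A$ is within $1/(16W)$ of a vertex with an outgoing arc, then $f_A\approx0$. If $A$ is not within $1/(8W)$ of such a vertex, then $f_A\approx1$.*

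*c. The same statements hold for $B,V,V^-,f_B$, with incoming arcs and predecessors.*

*d. If $B$ is within $1/(4W)$ of a vertex $v$, then $\sigma\approx0$ for $v=0$, and $\sigma\approx1$ otherwise.*

*Proof.* Any table $T:\Gamma_\ell\to[0,1]$ has a piecewise linear extension to $[0,1]$ that is constant within $2^{-\ell}/4$ of each grid point and has Lipschitz constant at most $2^{\ell+1}$. In particular, any bit of a word can be read exactly by a univariate function of a variable within $1/(4W)$ of that word.

A circuit with $O(L+w)$ gates computes the successor of a vertex, decides whether it has an outgoing arc, and decides whether it is $0$. Order the gates topologically and cut them into batches of $w$. A batch reads at most $2w$ bits $b_1,b_2,\dots$ from the register or from earlier batches. Give it two variables,

$$y':=\sum_j2^{-j}b_j,\qquad y'':=T(y').$$

Here $b_j$ is read from the variable holding its word, and $T:\Gamma_{2w}\to\Gamma_w$ is the truth table of the batch.

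Suppose the register is within $1/(4W)$ of a vertex. Since $\delta\le W^{-2}/4$, induction shows that every right-hand side takes its intended value exactly. Each variable is thus within $\delta$ of that value, and errors do not accumulate. Output words are collected in the same way as $y'$, and single output bits are read directly. This gives a.

For b, let $f_0$ be the output bit saying that there is no outgoing arc. Put $\psi(t)=[16W\operatorname{dist}(t,\Gamma_w)-1]$ and

$$f_j:=3f_{j-1}+3\psi(A_j)-1\quad(1\le j\le d),\qquad f_A=f_d.$$

If $f_0\le\delta$ and every $\psi(A_j)=0$, then every $f_j\le\delta$. If $f_0\ge1-\delta$ or some $\psi(A_j)=1$, then $f_d\ge1-\delta$. These two cases give the two assertions of b. The same construction for $B$ gives c and d. ∎

The registers will traverse an arc $u\to v$ through the positions $(u,u)$, $(u,v)$ and $(v,v)$. Their movement is governed by two numbers $\alpha,\beta\in[0,8]$, each stored as eight times a variable. The pair $(\alpha,\beta)$ goes once around a rectangle for every arc.

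| Side of the rectangle | Movement |
|---|---|
| $\alpha=8$, $\beta$ from 3 to 6 | $A$ holds $u$, and $B$ moves from $u$ to $v$ |
| $\beta=6$, $\alpha$ from 8 to 2 | control passes from $A$ to $B$ |
| $\alpha=2$, $\beta$ from 6 to 3 | $B$ holds $v$, and $A$ moves from $u$ to $v$ |
| $\beta=3$, $\alpha$ from 2 to 8 | control passes from $B$ to $A$ |

At the vertex $0$ the first side extends down to $\beta=0$. Along the resulting path, only the complementarity condition of $\beta$ fails. It fails because an *alarm* $a$ is zero, and the alarm rises when control cannot be passed on.

Formally, with $\lambda=[\alpha-4]$, $\theta=[\beta-4]$ and $\nu=2[2-\beta]$, we impose

$$A:=\lambda U+(1-\lambda)\big((1-\theta)V+\theta V^-\big)-\nu\mathbf 1, \tag{2.2}$$

$$B:=\lambda\big((1-\theta)U+\theta U^+\big)+(1-\lambda)V-\nu\mathbf 1, \tag{2.3}$$

$$a:=\max\big\{[2-2\alpha],\ \min([\alpha-3],f_A),\ \min([6-\alpha],f_B)\big\}, \tag{2.4}$$

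$$s_\alpha=\max\big\{\beta-6,\ \min\big(\sigma-\tfrac12,\ \max(2-\alpha,\,3-\beta)\big)\big\}, \tag{2.5}$$

$$s_\beta=4\delta\,(a-\tfrac12). \tag{2.6}$$

The right-hand sides of (2.2)–(2.5) are implemented coordinatewise by Lemma 2.1. Once $A,B,\alpha,\beta$ are given, the assignments of all other variables can be evaluated one after another, without cycles.

**Theorem 2.1.** *The resulting problem is separable, with $D=O(L/w+1)$ variables and bound $\Lambda=O(W^2)$. In every $\delta$-solution, one of the registers is within $1/(8W)$ of an endpoint.*

*Proof.* The estimates on $D$ and $\Lambda$ follow from the two lemmas. Consider a $\delta$-solution, and let $G$ be the exact value of the right-hand side of (2.5). By (2.6),

$$a>\tfrac34\ \Rightarrow\ \beta\approx0,\qquad a<\tfrac14\ \Rightarrow\ \beta\approx8. \tag{2.7}$$

Suppose $\beta\le1$. Then $\nu=2$, so $A\approx B\approx0$, and hence $f_A\approx\sigma\approx0$. It follows that $G\approx-1/2$, so $\alpha\approx8$ and $a\approx0$. This contradicts (2.7).

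Thus $\beta>1$, and $a\le3/4$. By (2.4), $\alpha>1/2$, which forces $G\lesssim0$. In particular $\beta\lesssim6$, so $a\ge1/4$. We have shown that

$$\tfrac14\le a\le\tfrac34,\qquad G\lesssim0,\qquad G\approx0\ \text{ if }\alpha<7. \tag{2.8}$$

Assume first that $\alpha\le5$. Then $f_B\lesssim3/4$, so $B$ is within $1/(8W)$ of a vertex $v$ with an arc $u\to v$. Since $v\ne0$, we have $\sigma\approx1$, and (2.8) gives

$$\max(\beta-6,\ 2-\alpha,\ 3-\beta)\approx0.$$

Hence $\nu=0$ and $[2-2\alpha]=0$. Moreover, if $\alpha>3$, then $\beta\approx3$ or $\beta\approx6$, so $\theta\in\{0,1\}$.

*Case 1: $\alpha\le4$.* Here $\lambda=0$, so $B\approx v$ and $f_B\approx0$. Since $a\ge1/4$, we must have $\alpha>3$ and $f_A\gtrsim1/4$. If $\theta=1$, then $A\approx u$ and $f_A\approx0$, which is impossible. Thus $\theta=0$ and $A\approx v$. By Lemma 2.2b, $v$ has no outgoing arc, so it is an endpoint.

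*Case 2: $4<\alpha\le5$.* Now $f_A\lesssim3/4$ as well, so $A$ is within $1/(8W)$ of a vertex $u'$ with an arc $u'\to v'$. If $\theta=0$, then $A\approx B\approx\lambda u'+(1-\lambda)v$, which forces $u'=v$. If $\theta=1$, then

$$A\approx\lambda u'+(1-\lambda)u,\qquad B\approx\lambda v'+(1-\lambda)v.$$

For $\lambda\le1/2$ the first relation gives $\|u-u'\|\lesssim1/(4W)$. For $\lambda\ge1/2$ the second gives $\|v-v'\|\lesssim1/(4W)$. Either way, the two arcs coincide.

For both values of $\theta$ we therefore have $A\approx u'$ and $B\approx v$. Then $f_A\approx f_B\approx0$ and $a\approx0$, so this case does not occur.

*Case 3: $\alpha>5$.* Here $\lambda=1$ and $f_A\lesssim3/4$, so $A$ is within $1/(8W)$ of a vertex $u$ with an arc $u\to v$. We claim that

$$A\approx u,\qquad B\approx(1-\theta)u+\theta v. \tag{2.9}$$

This is immediate if $\beta\ge2$. If $\beta<2$, then $\theta=0$ and $A\approx B\approx[u-\nu\mathbf 1]$, so $B$ is within $1/(4W)$ of $u$. Since $3-\beta>1$, the relation $G\lesssim0$ gives $\sigma\lesssim1/2$. Hence $u=0$, and (2.9) holds again.

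By (2.9), $f_A\approx0$. Since $a\ge1/4$, we have $\alpha<6$ and $f_B\gtrsim1/4$. Thus $G\approx0$, so either $\beta\approx6$, or else $\beta\lesssim3$ and $\sigma\gtrsim1/2$. The first alternative gives $B\approx v$ and $f_B\approx0$, which is impossible. The second gives $B\approx u$, with $u\ne0$. As $f_B\gtrsim1/4$, the vertex $u$ has no incoming arc, so it is an endpoint. ∎

## 3. Degree Issues

The univariate functions of Section 2 can be approximated by polynomials of degree $K=2^{O(w)}$. Producing the powers of each variable by repeated squaring would take about $w$ new variables for each old one. That would undo the saving just obtained. We instead let a whole block of variables share the work.

For a block $y_J$ of at most $K$ variables, define the elementary and complete symmetric polynomials by

$$\prod_{l\in J}(1-y_lT)=\sum_p(-1)^pe_p(y_J)T^p,\qquad \prod_{l\in J}(1-y_lT)^{-1}=\sum_qh_q(y_J)T^q.$$

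The product of the two series is $1$. If the factor with index $i$ is omitted from the first, the product is $(1-y_iT)^{-1}$. Comparing coefficients gives

$$h_q(y_J)=\sum_{p=1}^q(-1)^{p-1}e_p(y_J)\,h_{q-p}(y_J)\qquad(q\ge1), \tag{3.1}$$

$$y_i^r=\sum_{p=0}^r(-1)^pe_p(y_{J\setminus\{i\}})\,h_{r-p}(y_J). \tag{3.2}$$

The $e_p$ are multilinear. If $h_1,\dots,h_K$ are regarded as new variables, both right-hand sides are therefore multilinear, and the same $K$ new variables serve every $i\in J$.

**Theorem 3.1.** *Consider a separable problem with $D$ variables and bound $\Lambda\ge1$. Let $0<\delta\le1$, let $K\ge\max(8,(\Lambda/\delta)^2)$ be an integer, and put $\tau=2^{-2K^2}$. There are at most $D+K$ new variables $\eta$ with multilinear assignments, and multilinear polynomials $\hat s_j(y,\eta)$, such that*

$$|\hat s_j(y,\eta)-s_j(y)|\le\tfrac34\delta$$

*whenever the new assignments hold within $\tau$. Every polynomial involved has degree at most $K$, and the absolute values of its coefficients sum to at most $2^{K^2}$.*

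*Proof.* Replace each univariate function $\varphi$ by its Bernstein polynomial

$$\sum_{l=0}^K\varphi(l/K)\binom Kl t^l(1-t)^{K-l}.$$

This is the expectation of $\varphi(X/K)$ for a binomial variable $X$, so it differs from $\varphi(t)$ by at most $\operatorname{Lip}\varphi/(2\sqrt K)$. The absolute values of its coefficients sum to at most $3^K\sup|\varphi|$, and affine functions are reproduced exactly. We obtain separable polynomials $\tilde s_j$ with $|\tilde s_j-s_j|\le\delta/2$ and coefficient sum at most $3^K\Lambda$.

Cut the variables into $\lceil D/K\rceil$ consecutive blocks of size at most $K$. For each block $J$ introduce $\eta_1,\dots,\eta_K$. Write $\hat h_0=1$ and $\hat h_q=4^K\eta_q$, and assign

$$\eta_q:=4^{-K}\sum_{p=1}^q(-1)^{p-1}e_p(y_J)\,\hat h_{q-p}. \tag{3.3}$$

Obtain $\hat s_j$ from $\tilde s_j$ by substituting (3.2) for every power, with $\hat h$ in place of $h$.

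On the cube, $\sum_pe_p\le2^K$ and $0\le h_q\le\binom{K+q-1}{q}\le4^K$ for $q\le K$. Let $\Delta_q=|\eta_q-4^{-K}h_q|$. Since $4^{-K}h_q\in[0,1]$, truncation does not increase the error in (3.3). By (3.1),

$$\Delta_1\le\tau,\qquad \Delta_q\le\tau+(2^K-1)\max_{1\le p<q}\Delta_p.$$

Thus $\Delta_q\le2^{K(q-1)}\tau\le2^{-K^2}$. By (3.2), every power is reproduced within $8^K2^{-K^2}$. Since $\Lambda\le\delta\sqrt K$ and $K\ge8$,

$$|\hat s_j-\tilde s_j|\le24^K\Lambda\,2^{-K^2}\le\delta/4.$$

The coefficient sum of $\hat s_j$ is at most $24^K\Lambda\le2^{K^2}$. That of the condition attached to $\eta_q$ is at most $1+2^K$. The degree bound can be read from (3.2) and (3.3). ∎

Two features of this construction are needed below. If $\eta_q=4^{-K}h_q(y_J)$ for all blocks and all $q$, then $\hat s_j=\tilde s_j$. Also, each monomial uses variables of one block only, and at most one of them is an $\eta$.

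## 4. Implementation in Games

It remains to remove the dependence of each condition on its own variable, and to exhibit a good starting point.

**Theorem 4.1.** *For every $w\ge1$ there is an integer $K=O(2^{8w})$ with the following property. Given an End-of-Line instance of size $L$ and a rational $\varepsilon$ with $0<\varepsilon\le2^{-3K^2}$, one can construct a problem of game type with $O(L/w+K)$ variables such that*

*a. an endpoint is obtained by rounding coordinates of any $\varepsilon$-solution;*

*b. a point $z^0$ with $t_0(z^0)\le2\varepsilon$ is known.*

*The construction, and the evaluation of $F$ at a rational point, take time polynomial in $L$, $K$ and the number of digits involved.*

*Proof.* Apply Theorem 3.1 to the problem of Theorem 2.1, numbering its variables so that $a$ and $\beta/8$ come first. Since $\Lambda/\delta=O(W^4)$, we can take $K=O(W^8)$.

Let $x_j$ be any variable $y$ or $\eta$ other than $\beta/8$, and let $\hat s_j$ be its multilinear condition. Introduce a *partner* $x_j'$, and set

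$$F_{x_j'}=2^{-K^2}\hat s_j,\qquad F_{x_j}=\tfrac12-x_j'. \tag{4.1}$$

For the remaining variable set

$$F_{\beta/8}=4\varepsilon\,(a-\tfrac12). \tag{4.2}$$

This problem is of game type and has at most $4D+2K$ variables. It can be evaluated in the stated time, because elementary symmetric polynomials are computed by multiplying out their generating product.

Consider an $\varepsilon$-solution. If $\hat s_j>\tau$, then $F_{x_j'}>\varepsilon$, so $x_j'\le\varepsilon$. This gives $F_{x_j}>\varepsilon$, so $x_j\le\varepsilon$. In the same way, $\hat s_j<-\tau$ gives $x_j\ge1-\varepsilon$. Hence the assignments (3.3) hold within $\tau$, and Theorem 3.1 applies.

Since $\varepsilon\le\tau\le\delta/4$, every condition of the separable problem other than (2.6) is met with tolerance $\delta$. By (4.2), $a>3/4$ implies $\beta/8\le\varepsilon$, and $a<1/4$ implies $\beta/8\ge1-\varepsilon$. So (2.6) is met as well. Part a now follows from Theorem 2.1.

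For part b, take $A=B=0$, $\alpha=8$ and $\beta=0$. Evaluate the other variables $y_j$ in order, using the Bernstein version $\tilde E_j$ of each assignment. Put $y_j=0$ if $\tilde E_j\le0$ and $y_j=1$ if $\tilde E_j\ge1$. Otherwise let $y_j\in[0,1]$ be a rational within $\varepsilon$ of $\tilde E_j$, with $O(\log(1/\varepsilon))$ digits. Give the $\eta$ their exact values, so that $\hat s_j=\tilde s_j$.

These $y_j$ satisfy (2.1), so Lemmas 2.1 and 2.2 apply. The right-hand sides of (2.2) and (2.3) are $\lesssim-1$, and that of (2.5) is $\approx-1/2$. Thus $\hat s_j>0$ for the register coordinates, and $\hat s_j<0$ for $\alpha/8$. For every variable with a partner, it follows that $\hat s_j>\varepsilon$ only if $x_j=0$, and $\hat s_j<-\varepsilon$ only if $x_j=1$.

Set $x_j'=0$ in the first case, $x_j'=1$ in the second, and $x_j'=1/2$ otherwise. The conditions (4.1) then contribute at most $\varepsilon$ to $t_0$. Condition (4.2) contributes at most $2\varepsilon$. ∎

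Each $F_j$ involves only $O(w)$ of the univariate functions. Its values at the vertices of the cube, like the coordinates of $z^0$, therefore have a number of digits polynomial in $K$ and in the number of digits of $\varepsilon$.

With more actions, one player can carry many variables. The only requirement is that these variables never meet in a monomial or in one another's conditions.

**Theorem 4.2.** *There are constants $c_1>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $m\ge2$. Every End-of-Line instance of size $L\le c_1nm\log n$ reduces, in time polynomial in $N=nm^n$, to finding a $(1/N)$-equilibrium of a game with $n$ players and $m$ actions each. The payoffs have $(\log N)^{O(1)}$ digits.*

*Proof.* Apply Theorem 4.1 with $w=\lfloor(\log n)/20\rfloor$ and $\varepsilon=2^{-3K^2}$, so that $K=O(n^{2/5})$. Put $\mu=\lfloor m/2\rfloor$.

Use $4K$ colors for the variables. Within each block, give different colors to all the $y$, the $\eta$ and their partners. The variables of any monomial of $F_j$ then have distinct colors, and none has the color of variable $j$.

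Cut each color class into groups of $\mu$ variables, filling the last group with variables whose $F$ is zero. There are at most $4D/\mu+4K$ groups. Each group receives two players, an *agent* and an *inspector*. For small $c_1$ and large $n_0$, this makes at most $n$ players.

The agent has actions $(j,b)$, with $j$ in the group and $b\in\{0,1\}$. Denote their probabilities by $p_{jb}$, and put $\pi_j=p_{j0}+p_{j1}$. The inspector has actions $j$, used with probabilities $r_j$. Let $\bar z_j=\mu p_{j1}$ and $\kappa=\mu^{-K-1}/4$. The payoffs are

$$\pi_j\ \text{ for the inspector's action } j,\qquad -r_j-b\kappa F_j(\bar z)\ \text{ for the agent's action }(j,b).$$

By the coloring, these expressions are affine in each opponent's mixed strategy and do not involve the player's own. They are thus the expected payoffs of a game in normal form.

Each $F_j$ has degree at most $K$ and coefficient sum at most $2$, so $|\kappa F_j(\bar z)|\le1/(2\mu)$. The map $t\mapsto(t+2)/4$ brings all payoffs into $[0,1]$. Duplicate actions and idle players complete the format, and do not affect what follows. Evaluating $F$ at the pure profiles gives the stated bounds on time and digits.

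Take a $(1/N)$-equilibrium. Move the probability of every action that is more than $N^{-1/2}$ from optimal onto a best reply. Each player moves a mass of at most $N^{-1/2}$, so the payoff of each action changes by at most $nN^{-1/2}$. In the original scale, every action still in use is within $12nN^{-1/2}$ of optimal.

Put $\xi=\kappa\varepsilon/(8K)$. We have $\log(1/\xi)=O(n^{4/5}\log m)$, while $\log N\ge n\log m$. For large $n_0$, every action in use is therefore within $\xi$ of optimal.

We claim that $\max\pi-\min\pi\le\xi$ in each group. Otherwise $r_j=0$ for an index $j$ that minimizes $\pi$. Choose $j'$ with $r_{j'}\ge1/\mu$. Then $\pi_{j'}\ge\max\pi-\xi>0$, so the agent uses an action $(j',b)$. That action pays at most $-1/(2\mu)<-\xi$, whereas $(j,0)$ pays $0$. This contradiction proves the claim, and hence $|\mu\pi_j-1|\le\mu\xi$.

Let $z=[\bar z]$. Then $z\le\bar z\le(1+\mu\xi)z$, so

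$$|F_j(\bar z)-F_j(z)|\le2\big((1+\mu\xi)^K-1\big)\le4K\mu\xi\le\varepsilon/2.$$

If $F_j(z)>\varepsilon$, action $(j,1)$ is worse than $(j,0)$ by more than $\kappa\varepsilon/2>\xi$, so $z_j=0$. If $F_j(z)<-\varepsilon$, then $p_{j0}=0$, so $z_j\ge1-\mu\xi\ge1-\varepsilon$. Thus $z$ is an $\varepsilon$-solution, and Theorem 4.1 yields an endpoint. ∎

For $m=2$, the theorem shows that a polynomial algorithm for $(1/N)$-equilibria would solve End-of-Line in time $2^{O(L/\log L)}$. No hypothesis has been used so far.

**Theorem 4.3.** *Assume Hypothesis H. There are constants $c,\varepsilon_0>0$ for which the following statements hold, even for inputs whose numbers have $(\log N)^{O(1)}$ digits. In a and b, $\varepsilon$ is either a fixed rational in $(0,\varepsilon_0]$ or equal to $1/N$.*

*a. No algorithm finds an $\varepsilon$-equilibrium of every two-action game in time $O(N^{c\log\log(1/\varepsilon)})$.*

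*b. No algorithm with that running time, given a two-action game and a point with $t_0\le2\varepsilon$, always finds a point with $t_0\le\varepsilon$.*

*c. For any fixed $m\ge2$, and also for any fixed $n\ge n_0$, no algorithm finds a $(1/N)$-equilibrium of every game with $n$ players and $m$ actions in time $O(n^{cnm})$.*

*Proof.* Take an End-of-Line instance of large size $L$. For fixed $\varepsilon$, let $w=\lfloor\frac1{17}\log\log(1/\varepsilon)\rfloor$. Then $K^2=O((\log(1/\varepsilon))^{16/17})$.

For $\varepsilon=1/N$, let $w=\lfloor\frac1{20}\log L\rfloor$. Then $K^2=O(L^{4/5})$. Fix in advance a number $n=\Theta(L/\log L)$ of players that is at least the number needed in Theorem 4.1, and add idle players to reach it.

In both cases, if $\varepsilon_0$ is small and $L$ is large,

$$\varepsilon\le2^{-6K^2},\qquad \log\log(1/\varepsilon)=O(w),\qquad \log N=O(L/w),$$

with absolute constants.

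For a, use Theorem 4.1 with tolerance $2^{-3K^2}$. An $\varepsilon$-equilibrium is a solution with that tolerance. For b, use Theorem 4.1 with tolerance $\varepsilon$, and supply its starting point.

Writing out the tables takes time $2^{O(L/w)}L^{O(1)}$. Running the supposed algorithm and decoding its output take time $2^{O(cL)}$. For small $c$ and $\varepsilon_0$ the total is $O(2^{\gamma L})$, contrary to Hypothesis H.

For c, choose the free parameter as small as possible subject to the conditions of Theorem 4.2. For large $L$ we have $nm\log n\le2L/c_1$ and $\log N=o(L)$. The same contradiction follows. ∎

The reductions are deterministic. If Hypothesis H is assumed for randomized algorithms, Theorem 4.3 holds for them too.

## 5. Concluding Comments

At accuracy $1/N$, the exponents in Theorem 4.3 are best possible up to the value of $c$. We recall the standard argument. Suppose a polynomial of degree $\Delta\ge2$ in $r$ variables, with $b$-bit integer coefficients, has a nonempty bounded real zero set. Then a point within $2^{-p}$ of that set can be computed in time $\Delta^{O(r)}(bp)^{O(1)}$ [Renegar (1992); Basu, Pollack and Roy (2006)].

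Now write each probability, and each shortfall of an action from the best payoff, as the square of a variable. Summing the squares of the equilibrium equations gives one equation of degree $O(n)$ in $O(nm)$ variables. This yields time $n^{O(nm)}$, which is $N^{O(\log\log N)}$ for two actions.

Our results also bear on the use of successive linear problems. A linear complementarity problem of order $O(n)$, with data of length $2^{O(n)}$, can be solved in time $2^{O(n)}$. Consider any method that reaches $t_0\le1/N$ in problems of game type by solving such linear problems, and spends time $2^{O(n)}$ between them. Under Hypothesis H it needs $n^{\Omega(n)}$ of them in the worst case, for infinitely many $n$. This is so however their starting points are chosen.

The identities of Section 3 have an unconditional consequence as well. For $K\ge8$, take the assignments $y_1:=1/2$ and $y_{j+1}:=y_j^K$ for $j<K$, and implement them by (3.2), (3.3) and (4.1). This gives a two-action game with $4K$ players. In an exact equilibrium all assignments hold exactly, so $y_K=2^{-K^{K-1}}$. Every equilibrium therefore contains a probability whose binary expansion has length $N^{\Omega(\log\log N)}$. Repeated squaring, as used by Etessami and Yannakakis (2010), gives only a length polynomial in $N$ in this format.

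Three limitations should be noted. The starting point of Theorem 4.1 is good in the sense of (1.4), but it is not close in distance to a solution. Theorem 4.3 does not exclude a polynomial algorithm for each fixed $\varepsilon$; under Hypothesis H it excludes one whose exponent is independent of $\varepsilon$. Finally, we do not know whether a superpolynomial bound for two-action games follows from the weaker hypothesis of Babichenko, Papadimitriou and Rubinstein.
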